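# A TRICHOTOMY FOR BRUCK'S INEQUALITY FOR NONEXPANSIVE MAPPINGS IN $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruck's inequality says that a nonexpansive mapping in a uniformly convex space which preserves the distances between finitely many points up to $\varepsilon$ is almost affine on their convex hull. We estimate the worst possible error, over all convex domains of diameter at most one, in infinite-dimensional real $L_p$ spaces with $1<p<\infty$. For $p=2$ it is known to be at most $\sqrt\varepsilon$. We prove that it lies between two negative powers of $\log(1/\varepsilon)$ for $p=4$, and between two negative powers of $\log\log(1/\varepsilon)$ for every other $p$. The doubly logarithmic lower bound also holds in $\ell_2(Y)$ whenever $Y$ is not a Hilbert space. For nonself mappings and every $p\ne2$, the worst residual on the convex hull of the $\varepsilon$-fixed points lies between two negative powers of $\log(1/\varepsilon)$. The exact powers are not determined.

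**Keywords.** Approximate fixed point; Bruck's inequality; Hermite polynomial; Nonexpansive mapping; Uniformly convex Banach space.

**2020 Mathematics Subject Classification.** 47H09, 46B20, 46B07.

## 1. Introduction

Let $C$ be a nonempty, closed, and convex subset of a real Banach space $E$ with $\operatorname{diam}C\le1$, and let $T:C\to E$ be nonexpansive. For $x_1,\dots,x_m\in C$ and a probability vector $\lambda$, we call

$$\max_{i,j}\big(\|x_i-x_j\|-\|Tx_i-Tx_j\|\big)\quad\text{and}\quad\Big\|T\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_iTx_i\Big\|$$

the *defect* and the *error*, respectively. In a Hilbert space, Zarantonello's inequality [1] states that

$$\Big\|T\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_iTx_i\Big\|^2\le\sum_{i<j}\lambda_i\lambda_j\big(\|x_i-x_j\|^2-\|Tx_i-Tx_j\|^2\big).$$

Hence a defect $\varepsilon$ produces an error of at most $\sqrt\varepsilon$. Bruck [2, 3] proved that, if $E$ is uniformly convex, there is a continuous and strictly increasing function $\gamma$ with $\gamma(0)=0$, independent of $T$ and $m$, such that

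$$\gamma(\text{error})\le\text{defect}.\tag{1.1}$$

Inequality (1.1) is a basic tool of nonlinear ergodic theory. It also underlies the hybrid methods of Xu [4] and of Matsushita and Takahashi [5], which use the sets

$$C_n=\overline{co}\{z\in C:\|z-Tz\|\le t_n\|x_n-Tx_n\|\}.$$

Shi and Zhu [6] combined these sets with a Halpern-based extragradient step for equilibrium problems, and tested the resulting method in $\ell_3$. Their estimate of the fixed point residual is expressed through $\gamma^{-1}$, so its strength depends on how large $\gamma$ can be taken.

Explicit versions of Bruck's arguments were given by Freund and Kohlenbach [7, 8]. These arguments iterate a two-point estimate and lose a power at each step, which leads to bounds far weaker than Zarantonello's. It is natural to ask whether the loss is real in a classical space such as $\ell_3$.

We measure the loss by two quantities.

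- $\beta_E(\varepsilon)$ is the supremum of the error over all $C$ as above, all nonexpansive **self**-mappings of $C$, all finite families of defect at most $\varepsilon$, and all $\lambda$.
- $\alpha_E(\varepsilon)$ is the supremum of $\|z-Tz\|$ over all $C$ as above, all nonexpansive $T:C\to E$, and all $z\in co\{x\in C:\|x-Tx\|\le\varepsilon\}$.

In this paper, we obtain the following orders for infinite-dimensional $E=L_p(\mu)$, $1<p<\infty$. Here $t^{-\Theta(1)}$ denotes a quantity between $t^{-a}$ and $t^{-b}$ for small $\varepsilon$, where $a,b>0$ depend only on the space.

| | $\beta_E(\varepsilon)$ | $\alpha_E(\varepsilon)$ |
|---|---|---|
| $p=2$ (known) | $O(\sqrt\varepsilon)$ | $O(\sqrt\varepsilon)$ |
| $p=4$ | $(\log\frac1\varepsilon)^{-\Theta(1)}$ | $(\log\frac1\varepsilon)^{-\Theta(1)}$ |
| $p\ne2,4$ | $(\log\log\frac1\varepsilon)^{-\Theta(1)}$ | $(\log\frac1\varepsilon)^{-\Theta(1)}$ |

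Thus Zarantonello's inequality has no power-type analogue on general convex domains for any $p\neq2$. The doubly logarithmic lower bound extends to every infinite-dimensional space whose type and cotype indices are not $(2,2)$ or $(2,4)$. It also yields a characterization of Hilbert spaces.

The new results are the lower bounds and the exceptional upper bound for $p=4$. The other upper bounds follow from Bruck's method and are included for completeness. The special role of even exponents in the isometric theory of $L_p$, and the construction of $L_p$ norms by changing a representing measure, are classical; see [9, 10]. We combine the latter idea with two explicit fields of cubic forms on a simplex, which become nonexpansive mappings after a Gaussian embedding.

## 2. Preliminaries

All spaces are real. A space $E$ is *$q$-uniformly convex*, $q\ge2$, if its modulus of convexity satisfies $\delta_E(t)\ge ct^q$ for some $c>0$. Such a space has Rademacher type $s$ for some $s>1$. The space $L_p$, $1<p<\infty$, is $\max\{p,2\}$-uniformly convex; see [11, 12].

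A space $X$ is *finitely representable* in $E$ if, for each $\eta>0$, each finite-dimensional subspace of $X$ is $(1+\eta)$-isomorphic to a subspace of $E$. We write $p(E)$ for the supremum of the types of $E$ and $q(E)$ for the infimum of its cotypes.

**Lemma 2.1.** [12] *If $E$ is infinite-dimensional, then $\ell_{p(E)}$ and $\ell_{q(E)}$ are finitely representable in $E$.*

The next lemma is Maurey's sampling argument, applied simultaneously to the points $x_i$ and $Tx_i$.

**Lemma 2.2.** [13] *Let $E$ have type $s>1$, and let $C,T,x_i,\lambda$ be as in Section 1. For each $n$, there are indices $i_1,\dots,i_n$, possibly repeated, such that*

$$\Big\|\frac1n\sum_tx_{i_t}-\sum_i\lambda_ix_i\Big\|+\Big\|\frac1n\sum_tTx_{i_t}-\sum_i\lambda_iTx_i\Big\|\le Kn^{1/s-1},$$

*where $K$ depends only on $E$. In particular, the errors of the two convex combinations differ by at most $Kn^{1/s-1}$.*

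**Lemma 2.3.** (cf. [2, 3]) *Let $E$ be $q$-uniformly convex, and let $C,T$ be as in Section 1. If $m$ points have defect at most $\varepsilon\le1$, then their error is at most $Km\varepsilon^{q^{-m}}$. For $m=2$, it is at most $K\varepsilon^{1/q}$. Here $K$ depends only on $E$.*

*Proof.* Let $0<t<1$, $d=\|x-y\|>0$, and $w=T(tx+(1-t)y)$. The vectors $a=(w-Ty)/t$ and $b=(Tx-w)/(1-t)$ have norm at most $d\le1$. Therefore

$$\|Tx-Ty\|=\|ta+(1-t)b\|\le d-2ct(1-t)\|a-b\|^q.$$

Since the error equals $t(1-t)\|a-b\|$, the case $m=2$ follows.

For $m$ points with $\lambda_m<1$, put $x_j'=(1-\lambda_m)x_j+\lambda_mx_m$ for $j<m$, with weights $\lambda_j/(1-\lambda_m)$. By the two-point case, this changes the error by at most $K\varepsilon^{1/q}$, and the new defect is at most $K_1\varepsilon^{1/q}$ with $K_1=1+2K$. After $j$ such steps the defect is at most $K_1^2\varepsilon^{q^{-j}}$. Summing the changes gives the result. □

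Let $|\cdot|$ be the Euclidean norm on $\mathbb R^m$. For a homogeneous polynomial $P$, put $\|P\|=\max_{|v|=1}|P(v)|$. Let $H_n$ be the monic Hermite polynomials, and let $\xi$ be a standard Gaussian vector in $\mathbb R^m$. The *Wick polynomial* $W(P)$ is obtained from $P$ by replacing each monomial $\prod w_i^{a_i}$ with $\prod H_{a_i}(\xi_i)$. This operation commutes with orthogonal changes of variables [14].

**Lemma 2.4.** (cf. [14]) *Let $P$ be homogeneous of degree $n$, let $|v|=1$, and let $1\le r<\infty$. Then*

$$\mathbb E[W(P)\mid\xi\cdot v]=P(v)H_n(\xi\cdot v)\quad\text{and}\quad K^{-1}\|P\|\le\|W(P)\|_{L_r}\le Km^n\|P\|,$$

*where $K$ depends only on $n$ and $r$.*

*Proof.* We have $\mathbb E[W(P)e^{t\xi\cdot v-t^2/2}]=t^nP(v)$. Expanding in $t$ gives the conditional expectation, and Jensen's inequality gives the lower bound. For the upper bound, $P$ has at most $m^n$ coefficients, each bounded by $K\|P\|$ by polarization. □

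## 3. Main Results

In this section, $1<r<\infty$, $Y$ is a Banach space, and $\eta_1,\eta_2$ are independent standard Gaussian variables. For an even integer $k\ge4$, we consider the following condition on $(r,Y)$.

**(H$_k$)** There are $u_1,u_2\in Y$ such that $\Phi(s,t)=\|su_1+tu_2\|^r$ satisfies

$$\mathbb E\,\Phi(\eta_1,\eta_2)=1\quad\text{and}\quad c_k:=\mathbb E[H_k(\eta_1)\Phi(\eta_1,\eta_2)]\ne0.$$

**Lemma 3.1.** (a) *The pair $(p,\mathbb R)$ satisfies* (H$_4$) *if $p\ne2$, and* (H$_6$) *if $p\ne2,4$.*

(b) *If $Y$ is not isometric to a Hilbert space, then $(2,Y)$ satisfies* (H$_k$) *for some even $k\ge6$.*

*Proof.* (a) Differentiating the Gaussian density $j$ times with respect to its variance gives

$$\mathbb E[H_{2j}(\eta_1)|\eta_1|^p]=p(p-2)\cdots(p-2j+2)\,\mathbb E|\eta_1|^p.$$

Take $u_2=0$ and normalize $u_1$.

(b) By the Jordan–von Neumann theorem, we can choose $u_1,u_2$ so that $\Phi$ is not a quadratic form. Being $2$-homogeneous, $\Phi$ is then not a polynomial. As $\Phi$ is even, its Hermite expansion has a nonzero component of some even order $k\ge6$. The space of such components is spanned by the functions $H_k(a\eta_1+b\eta_2)$ with $a^2+b^2=1$. A rotation of $(\eta_1,\eta_2)$ and a normalization give (H$_k$). □

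Until the end of the proof of Theorem 3.2, we assume (H$_k$). The integer $m$ is large, and $K$ denotes constants that depend only on $r,k,u_1,u_2$ and may change from line to line. Put

$$\Delta=\Big\{z\in\mathbb R^m:z_i\ge0,\ \sum z_i=1\Big\},\qquad V=\Big\{v\in\mathbb R^m:\sum v_i=0\Big\}.$$

The vertices of $\Delta$ are $e_1,\dots,e_m$, and its barycenter is $\bar z$. Let $\xi'$ be an independent copy of $\xi$. For $v\in\mathbb R^m$ and a cubic form $B$ on $\mathbb R^m$, define elements of the Bochner space $L_r(Y)$ by

$$Gv=(\xi\cdot v)u_1+(\xi'\cdot v)u_2,\qquad\Lambda B=c_k^{-1}\,W\big(|w|^{k-4}B(w)\big)\,u_1.$$

Both maps are linear. We have $\|Gv\|=|v|$ and, by Lemma 2.4,

$$m^{-K}\|B\|\le\|\Lambda B\|\le m^K\|B\|.\tag{3.1}$$

The next lemma shows that an arbitrary cubic form can be prescribed as the first variation of the norm.

**Lemma 3.2.** *If $|v|=1$ and $\|B\|\le1$, then $\|Gv-\Lambda B\|^r\le1-B(v)+m^K\|B\|^2$.*

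*Proof.* By rotation, assume that $v=e_1$, and take $\eta_1=\xi_1$, $\eta_2=\xi_1'$. Write $\Lambda B=fu_1$. The left-hand side is $\mathbb E\,\Phi(\eta_1-f,\eta_2)$.

Let $\psi$ be the right derivative of the convex function $\Phi(\cdot,\eta_2)$. It is nondecreasing, and $|\psi(s)|\le K(1+|s|+|\eta_2|)^r$. Lemma 2.4 and Gaussian integration by parts give

$$\mathbb E[f\psi(\eta_1)]=c_k^{-1}B(v)\,\mathbb E[H_{k-1}(\eta_1)\psi(\eta_1)]=B(v).$$

It remains to estimate the expectation of

$$\Phi(\eta_1-f,\eta_2)-\Phi(\eta_1,\eta_2)+f\psi(\eta_1)\le|f|\big(\psi(\eta_1+|f|)-\psi(\eta_1-|f|)\big).\tag{3.2}$$

Expanding $f$ in products of Hermite polynomials, we obtain $|f|\le M(1+|\eta_1|)^k$. Here $M$ depends only on $\xi_2,\dots,\xi_m$, and $\|M\|_{L_s}\le K_sm^k\|B\|$ for every finite $s$.

Fix all variables except $\eta_1$. If $\eta_1\in[j,j+1]$ with $j\in\mathbb Z$, then $|f|\le t:=M(2+|j|)^k$. Moreover,

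$$t\int_j^{j+1}\big(\psi(s+t)-\psi(s-t)\big)ds=t\int_{j+1-t}^{j+1+t}\psi-t\int_{j-t}^{j+t}\psi\le Kt^2(1+|j|+t+|\eta_2|)^r.$$

The Gaussian density on $[j,j+1]$ is at most $Ke^{-j^2/4}$. Summing over $j$, we bound the conditional expectation of (3.2) by $KM^2(1+M+|\eta_2|)^r$. By the Cauchy–Schwarz inequality, its expectation is at most $m^K\|B\|^2$. □

By a *configuration* we mean a nonexpansive mapping $T:C\to Z$, where $C$ is a compact convex subset of a finite-dimensional space $Z$, together with finitely many points of $C$ and a probability vector.

**Lemma 3.3.** *Let $\ell_r(Y)$ be finitely representable in $E$. Consider a configuration in a subspace $Z$ of a finite $\ell_r$-sum of copies of $L_r(Y)$.*

(a) *There are configurations in $E$ whose diameter, defect, error, and residuals at the given points and at their convex combination are arbitrarily close to the original ones.*

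(b) *There are configurations in $E$ given by self-mappings, with at most three times the original diameter, whose defect and error are arbitrarily close to the original ones.*

*Proof.* (a) Conditional expectations on finite partitions show that $Z$ embeds almost isometrically in $\ell_r(Y)$. Hence, for $\eta>0$, there is a linear map $I:Z\to E$ with $\|x\|\le\|Ix\|\le(1+\eta)\|x\|$. Fix $x_0\in I(C)$. The mapping

$$x\mapsto x_0+(1+\eta)^{-1}(ITI^{-1}x-x_0)$$

is nonexpansive on $I(C)$, and it is a self-mapping if $T$ is. Let $\eta\to0$.

(b) Fix $x_0\in C$. On $C\times co\,T(C)\subset Z\oplus_rZ$, the mapping $(x,w)\mapsto(x_0,Tx)$ is a nonexpansive self-mapping. The diameter at most doubles, and the points $(x_i,Tx_0)$ have the original defect and error. Apply the proof of (a). □

We now prove the doubly logarithmic lower bound. We perturb a linear contraction that preserves length only along the edges of a simplex.

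**Theorem 3.1.** *Assume that $(r,Y)$ satisfies* (H$_k$) *for some even $k\ge6$, and that $\ell_r(Y)$ is finitely representable in $E$. Then there is $a>0$ such that*

$$\beta_E(\varepsilon)\ge\big(\log\log\tfrac1\varepsilon\big)^{-a}\quad\text{for all sufficiently small }\varepsilon>0.$$

*Proof.* **Step 1. The linear contraction.** Put

$$Q(w)=\sum_{i<j<l}w_i^2w_j^2w_l^2,\qquad D=c_k^{-1}W\big(|w|^{k-6}Q(w)\big).$$

Let $D_\pm$ be the positive and negative parts of $D$, and define

$$U_\pm v=(Gv,\ D_\pm^{1/r}Gv)\in L_r(Y)\oplus_rL_r(Y).$$

Then $|v|\le\|U_\pm v\|\le m^K|v|$. By Lemma 2.4,

$$\|U_+v\|^r-\|U_-v\|^r=Q(v)\quad\text{for }|v|=1.\tag{3.3}$$

In particular, $\|U_+(e_i-e_j)\|=\|U_-(e_i-e_j)\|$.

**Step 2. The perturbation.** Let $\chi(t)=2t/(1+t^2)$ and $\theta=1.1$, and let $L\ge1$ be a parameter. The constants $K$ in Steps 2 and 3 do not depend on $L$. For $z\in\Delta$ and $i\neq j$, put

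$$n_{ij}(z)=\sum_{l\ne i,j}\chi(mz_l),\qquad F_{ij}(z)=\exp\big(-L\theta^{\,m-n_{ij}(z)}\big).$$

Define the cubic forms

$$A_z(w)=\sum_{i<j}z_iF_{ij}(z)\,w_iw_j(w_j-w_i).$$

Fix $z$ and let $F=\max_{i\ne j}F_{ij}(z)\le e^{-L}$. Since $0\le\chi\le1$ on $[0,\infty)$, any two of the numbers $n_{ij}(z)$ differ by at most $2$. As $\theta^2<5/4$, it follows that

$$F_{ij}(z)\ge F^{5/4}\quad\text{for all }i\ne j.\tag{3.4}$$

Also, $|\nabla F_{ij}|\le m^KF_{ij}\log(1/F_{ij})\le m^KF^{3/4}$. Writing $\partial_v$ for the derivative with respect to $z$ in the direction $v$, we get

$$\|\partial_vA_z\|\le m^KF^{3/4}|v|.\tag{3.5}$$

Consider the quartic form $N(v)=(\partial_vA_z)(v)$. At $w=e_i-e_j$, only the term of $A_z$ indexed by $\{i,j\}$ is nonzero. Since $F_{ij}$ does not depend on $z_i$ or $z_j$,

$$N(e_i-e_j)=2F_{ij}(z).\tag{3.6}$$

**Step 3. Nonexpansiveness.** Define $T$ on $U_+(\Delta)$ by

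$$T(U_+z)=U_-z-(\Lambda A_z,0).$$

Let $v\in V$ with $|v|=1$. Let $v_i$ and $v_j$ be its largest and second largest coordinates in absolute value, and put $s^2=\sum_{l\ne i,j}v_l^2$ with $s\ge0$. Since $\sum v_l=0$, we have

$$|v_i|\ge m^{-1/2},\qquad|v_j|\ge|v_i|/m,\qquad|v-v_i(e_i-e_j)|\le\sqrt m\,s.$$

Hence $Q(v)\ge v_i^2v_j^2s^2\ge m^{-4}s^2$. By (3.4)–(3.6) and minimization over $s$,

$$Q(v)+N(v)\ge m^{-4}s^2+m^{-2}F^{5/4}-m^KF^{3/4}s\ge m^{-2}F^{5/4}-m^{K}F^{3/2}.$$

Choose $L=K_0\log m$ with $K_0$ large. Since $F\le m^{-K_0}$, (3.5) gives $\|\partial_vA_z\|\le1$. By Lemma 3.2, (3.3), and (3.5),

$$\|U_-v-(\Lambda\partial_vA_z,0)\|^r\le\|U_+v\|^r-m^{-2}F^{5/4}+m^KF^{3/2}\le\|U_+v\|^r.$$

Integration along segments of $\Delta$ shows that $T$ is nonexpansive.

**Step 4. Defect and error.** At a vertex, $n_{ij}\le1$. Thus $\|\Lambda A_{e_l}\|\le m^K\exp(-\theta^{m-1})$. By Step 1, the points $U_+e_1,\dots,U_+e_m$ have defect at most $m^K\exp(-\theta^{m-1})$.

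At the barycenter, $n_{ij}=m-2$, so

$$A_{\bar z}(e_1-e_2)=2m^{-1}e^{-L\theta^2}\ge m^{-K}.$$

By (3.1), the error for equal weights is

$$\Big\|\Lambda A_{\bar z}-\frac1m\sum_l\Lambda A_{e_l}\Big\|\ge m^{-K}.$$

Apply Lemma 3.3(b), and rescale by a factor between $m^{-K}$ and $1$. For every large $m$, we obtain a self-mapping of a compact convex subset of $E$ of diameter at most one, with

$$\text{defect}\le\exp(-1.05^m),\qquad\text{error}\ge m^{-K}.\tag{3.7}$$

Taking $m=\lceil21\log\log(1/\varepsilon)\rceil$ completes the proof. □

This construction is unavailable for $p=4$, and it does not produce approximate fixed points. The next theorem covers both situations by perturbing the identity.

**Theorem 3.2.** *Assume that $(r,Y)$ satisfies* (H$_k$) *for some even $k\ge4$, and that $\ell_r(Y)$ is finitely representable in $E$. Then there is $a>0$ such that*

$$\min\{\alpha_E(\varepsilon),\beta_E(\varepsilon)\}\ge\big(\log\tfrac1\varepsilon\big)^{-a}\quad\text{for all sufficiently small }\varepsilon>0.$$

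*Proof.* **Step 1. Coordinates on the simplex.** Let $\varphi(t)=2-t/m$, and let $R$ solve

$$R''=\varphi R,\qquad R(0)=0,\qquad R'(0)=1.$$

On $[0,m]$ we have $1\le\varphi\le2$. Hence $R$ is increasing there, and

$$R(t)\ge\sinh t,\qquad1+R^2\le R'^2\le1+2R^2.$$

Put $\rho=R/R'$. Then $0\le\rho\le1$, and $\rho\ge1/2$ on $[1,m]$. The derivatives $\rho'=1-\varphi\rho^2$ and $(1/R')'=-\varphi\rho/R'$ are bounded by $2$ in absolute value.

For $z\in\Delta$, there are unique $g>0$ and $y\in[0,m]^m$ such that

$$z_j=gR(y_j)\quad(1\le j\le m),\qquad\sum_jy_j=m.\tag{3.8}$$

Indeed, for $g\ge\max_jz_j/R(m)$, the sum $\sum_jR^{-1}(z_j/g)$ decreases strictly from a value at least $m$ to $0$. We use the subscript $j$ for evaluation at $y_j$. Since some $y_j\ge1$, we have $\sum_j\rho_j\ge1/2$. By the implicit function theorem, $g$ and $y$ are smooth up to the boundary of $\Delta$. Also, $g=1/\sum_jR_j\le1/m$.

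Define linear forms $b_j$ and a cubic form $A_z$ by

$$b_j(w)=\frac{w_j}{R_j'}-\frac{\rho_j}{\sum_l\rho_l}\sum_l\frac{w_l}{R_l'},\qquad A_z(w)=-g^3\sum_j\varphi_j\,b_j(w)^3.$$

The coefficients of $g^{-3}A_z$ are functions of $y$. They and their first partial derivatives are bounded by $m^K$.

**Step 2. A positivity identity.** Let $v\in V$ with $|v|=1$, and use dots for derivatives along $z+tv$. Put $\sigma=\dot g/g$ and $h=-\ddot g/g$. Differentiating (3.8) gives

$$v_j=\sigma z_j+gR_j'\dot y_j,\qquad\sum_j\dot y_j=0.\tag{3.9}$$

Eliminating $\sigma$, we find that $g\dot y_j=b_j(v)$. Therefore $A_z(v)=-g^6\sum_j\varphi_j\dot y_j^3$ along the line. A second differentiation of (3.8) gives

$$\ddot y_j=-2\sigma\dot y_j+\rho_j(h-\varphi_j\dot y_j^2).$$

Summing over $j$, we obtain $\sum_j\rho_j(\varphi_j\dot y_j^2-h)=0$. Let $B=\partial_vA_z$. When $A_z(v)$ is differentiated, the terms containing $\sigma$ cancel. Since $\varphi'=-1/m$,

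$$\begin{aligned}B(v)&=g^6\Big[\frac1m\sum_j\dot y_j^4+3\sum_j\rho_j\varphi_j\dot y_j^2(\varphi_j\dot y_j^2-h)\Big]\\&=g^6\Big[\frac1m\sum_j\dot y_j^4+3\sum_j\rho_j(\varphi_j\dot y_j^2-h)^2\Big].\end{aligned}\tag{3.10}$$

**Step 3. Nonexpansiveness.** Let $\nu=\max_j|\dot y_j|$. Since $R'\le1+2R$, we have $g\sum_jR_j'\le3$. Summing the first equation of (3.9) gives $|\sigma|\le3\nu$. It follows that $1\le\sum_j|v_j|\le6\nu$. Thus (3.10) and Step 1 yield

$$B(v)\ge\frac{g^6\nu^2}{36m},\qquad\|B\|\le m^Kg^3\nu.$$

Moreover, $g\nu=\max_j|b_j(v)|\le1+\sqrt m$. Consequently,

$$B(v)\ge m^{-K}\|B\|^2\quad\text{and}\quad\|B\|\le m^K.$$

Let $\kappa=m^{-K_0}$ with $K_0$ large. Lemma 3.2 gives $\|Gv-\kappa\Lambda B\|\le1$. Integration along segments shows that

$$T(Gz)=Gz-\kappa\Lambda A_z$$

is nonexpansive on $G(\Delta)$.

**Step 4. Residuals.** At a vertex, $g=1/R(m)\le1/\sinh m$. Hence

$$\|T(Ge_l)-Ge_l\|\le m^Ke^{-3m}.$$

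At the barycenter, all $y_j$ equal $1$, $g=1/(mR(1))$, and $b_j(w)=w_j/R'(1)$ for $w\in V$. The numbers $R(1)$ and $R'(1)$ are bounded independently of $m$. Evaluating $A_{\bar z}$ at $(2,-1,-1,0,\dots,0)$ and using (3.1), we get

$$\|T(G\bar z)-G\bar z\|\ge m^{-K}.$$

It follows also that the vertices have defect at most $m^Ke^{-3m}$, and error at least $m^{-K}$ for equal weights. Apply Lemma 3.3(a) for $\alpha_E$ and Lemma 3.3(b) for $\beta_E$, rescale, and take $m=\lceil\log(1/\varepsilon)\rceil$. □

The exceptional behavior of $p=4$ comes from the following rigidity property.

**Lemma 3.4.** *Let $V_8=\{v\in\mathbb R^8:\sum v_i=0\}$ and $S=\{v\in V_8:\sum|v_i|\le2\}$. There is an absolute constant $K$ with the following property. If $\eta\ge0$ and a quartic form $P$ on $V_8$ satisfies $P\ge-\eta$ on $S$ and $P(e_i-e_j)\le\eta$ for all $i,j$, then $|P|\le K\eta$ on $S$.*

*Proof.* Otherwise, normalization and compactness give a nonzero quartic form $P\ge0$ that vanishes at every $e_i-e_j$. Consider the plane of vectors in $V_8$ supported on three given indices. On this plane, $P$ is a nonnegative binary quartic with three distinct lines of zeros. Each is a double zero, so $P$ vanishes on the plane.

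Since $P\ge0$, every directional derivative $\partial_wP$ also vanishes on all these planes. Write the cubic form $\partial_wP$ in the coordinates $v_1,\dots,v_7$. The planes with indices $\{i,j,8\}$ show that it has no monomial involving at most two variables. The vector $e_i+e_j-2e_l$ then shows that the coefficient of $v_iv_jv_l$ is zero. Thus $\partial_wP=0$ for all $w$, a contradiction. □

**Theorem 3.3.** *Let $E$ be $q$-uniformly convex for some $q\ge2$. There is $b>0$ such that, for all sufficiently small $\varepsilon>0$:*

(a) $\beta_E(\varepsilon)\le(\log\log\frac1\varepsilon)^{-b}$;

(b) $\alpha_E(\varepsilon)\le(\log\frac1\varepsilon)^{-b}$;

(c) *if $x\mapsto\|x\|^4$ is a quartic form, then $\beta_E(\varepsilon)\le(\log\frac1\varepsilon)^{-b}$.*

*The error bounds in* (a) *and* (c) *also hold for nonself mappings.*

*Proof.* Let $E$ have type $s>1$. Here $K$ depends only on $E$.

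(a) By Lemmas 2.2 and 2.3, the error is at most $Kn^{1/s-1}+Kn\varepsilon^{q^{-n}}$ for every $n$. Take the largest $n$ with $q^n\le\sqrt{\log(1/\varepsilon)}$.

For (b) and (c), suppose first that, for some small $\eta>0$ and all probability vectors $\lambda,\lambda'$,

$$\Big\|\sum_i(\lambda_i-\lambda_i')x_i\Big\|-\Big\|\sum_i(\lambda_i-\lambda_i')Tx_i\Big\|\le\eta.\tag{3.11}$$

Let $d_j\le1$ be the largest error of an average of $2^j$ of the points $x_i$, with repetitions allowed. Then $d_0=0$. By (3.11), any two such averages have defect at most $\eta+2d_j$. Lemma 2.3 gives

$$d_{j+1}\le d_j+K(\eta+2d_j)^{1/q},$$

and hence $d_j\le K\eta^{q^{-j}}$. Apply Lemma 2.2 with $n=2^j$, where $j$ is the largest integer with $q^j\le\sqrt{\log(1/\eta)}$. For some $b'>0$, every convex combination then has

$$\text{error}\le K\big(\log\tfrac1\eta\big)^{-b'}.\tag{3.12}$$

(b) If $\|x_i-Tx_i\|\le\varepsilon$ for all $i$, then (3.11) holds with $\eta=2\varepsilon$. The residual of a convex combination exceeds its error by at most $\varepsilon$, so (3.12) applies.

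(c) Let the defect be at most $\varepsilon$. By repeating points, we may assume that there are at least eight. On vectors with $\sum v_i=0$, consider the quartic form

$$P(v)=\Big\|\sum_iv_ix_i\Big\|^4-\Big\|\sum_iv_iTx_i\Big\|^4.$$

Then $P(e_i-e_j)\le4\varepsilon$. Fix eight indices. Every $v$ in the corresponding set $S$ is a difference of two probability vectors on these indices. Lemma 2.3 and nonexpansiveness give $P(v)\ge-K\varepsilon^c$ with $c=q^{-8}$.

By Lemma 3.4 and polarization, the symmetric $4$-linear form of $P$ is bounded by $K\varepsilon^c$ on any four vectors of the form $e_i-e_j$. For arbitrary probability vectors,

$$\lambda-\lambda'=\sum_{i,j}\lambda_i\lambda_j'(e_i-e_j)$$

is a convex combination of such vectors. Thus $|P(\lambda-\lambda')|\le K\varepsilon^c$, and (3.11) holds with $\eta=K\varepsilon^{c/4}$. The result follows from (3.12). □

We can now state the classification.

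**Theorem 3.4.** *Let $1<p<\infty$, and let $E=L_p(\mu)$ be infinite-dimensional. As $\varepsilon\to0$:*

(a) *if $p=2$, then $\beta_E(\varepsilon)\le\sqrt\varepsilon$ and $\alpha_E(\varepsilon)\le\varepsilon+\sqrt{2\varepsilon}$;*

(b) *if $p=4$, then $\beta_E(\varepsilon)=(\log\frac1\varepsilon)^{-\Theta(1)}$;*

(c) *if $p\ne2,4$, then $\beta_E(\varepsilon)=(\log\log\frac1\varepsilon)^{-\Theta(1)}$;*

(d) *if $p\ne2$, then $\alpha_E(\varepsilon)=(\log\frac1\varepsilon)^{-\Theta(1)}$.*

*Proof.* Part (a) follows from Zarantonello's inequality. Since $E$ contains $\ell_p$ isometrically, the lower bounds follow from Lemma 3.1(a) and Theorems 3.1 and 3.2. The upper bounds follow from Theorem 3.3, because $\int x^4\,d\mu$ is a quartic form. □

**Corollary 3.1.** *Let $E$ be an infinite-dimensional Banach space. If $(p(E),q(E))\ne(2,2)$, then the conclusion of Theorem 3.2 holds. If also $(p(E),q(E))\ne(2,4)$, then the conclusion of Theorem 3.1 holds.*

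*Proof.* Use Lemmas 2.1 and 3.1(a). If $p(E)=1$ or $q(E)=\infty$, use in addition that $\ell_{3/2}$ embeds isometrically in $L_1$ and in $\ell_\infty$, and is therefore finitely representable in $E$. □

**Corollary 3.2.** *For a Banach space $Y$, the following are equivalent:*

(i) *$Y$ is isometric to a Hilbert space;*

(ii) *$\beta_{\ell_2(Y)}(\varepsilon)\le\sqrt\varepsilon$ for all $\varepsilon\in(0,1)$;*

(iii) *$\beta_{\ell_2(Y)}(\varepsilon)=o\big((\log\log\frac1\varepsilon)^{-a}\big)$ for every $a>0$.*

*Proof.* Zarantonello's inequality gives (i)⇒(ii), and (ii)⇒(iii) is clear. Lemma 3.1(b) and Theorem 3.1 give (iii)⇒(i). □

**Remark 3.1.** The lower bounds for $\beta_E$ are realized by self-mappings, while those for $\alpha_E$ use nonself mappings. The domains are specially constructed convex sets, and no claim is made about mappings defined on a ball or on the whole space. For the algorithms in [4, 5, 6], the results limit what (1.1) can give on general domains. They do not show that these algorithms converge slowly.

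## 4. Examples

In [6, Lemma 2.3], the function $\gamma$ may depend on the set $C$. The first example shows that this freedom does not remove the obstruction.

**Example 4.1.** Let $E=\ell_3$, the space of [6, Example 4.2]. For each large $m$, take a compact convex set $D_m\subset\ell_3$ of diameter at most one and a self-mapping $T_m$ satisfying (3.7). After a translation, assume that $0\in D_m$. In $\ell_3(\ell_3)$, which is isometric to $\ell_3$, put

$$C=\prod_mm^{-1}D_m,\qquad T\big((x_m)_m\big)=\big(m^{-1}T_m(mx_m)\big)_m.$$

Then $C$ is compact and convex, and $T:C\to C$ is nonexpansive. Apply (1.1) to points that differ only in the $m$th block. Every increasing $\gamma$ that is valid for this single mapping satisfies $\gamma(m^{-K-1})\le\exp(-1.05^m)$. Hence, for some $a>0$,

$$\gamma(t)\le\exp\big(-\exp(t^{-a})\big)\quad\text{for all sufficiently small }t>0.$$

**Example 4.2.** Let $1<p<2$ and $E=\ell_2(\ell_p^2)$. The inequality

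$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(p-1)\|y\|^2$$

holds in $\ell_p^2$ [15], and hence in $E$. Thus $E$ is $2$-uniformly convex. Its Banach–Mazur distance from $\ell_2$ is at most $2^{1/p-1/2}$, which tends to $1$ as $p\to2$. Nevertheless, Theorems 3.1 and 3.3 give $\beta_E(\varepsilon)=(\log\log\frac1\varepsilon)^{-\Theta(1)}$. An arbitrarily small change of the Hilbert norm can therefore turn the square root into a doubly logarithmic modulus.

**Example 4.3.** The Schatten class $S_p$ over $\ell_2$, $1<p<\infty$, contains $\ell_p$ isometrically and is $\max\{p,2\}$-uniformly convex [15]. Moreover, $\|x\|_{S_4}^4=\operatorname{tr}\big((x^*x)^2\big)$ is a real quartic form, and $S_2$ is a Hilbert space. Hence all four statements of Theorem 3.4 hold for $S_p$.

## 5. Conclusion

We determined the optimal modulus in Bruck's inequality on general convex domains in infinite-dimensional $L_p$, $1<p<\infty$, up to the value of an exponent. It is of power type for $p=2$, logarithmic for $p=4$, and doubly logarithmic otherwise. For nonself mappings, the modulus for convex hulls of approximate fixed points is logarithmic for every $p\neq2$. We have not determined the exact exponents, nor the order for general spaces with type and cotype indices $(2,2)$ or $(2,4)$.
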